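\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SEC}{\mathsf{SEC}}
\newcommand{\Sub}{\mathrm{SubOpt}}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\pis}{\pi^\star}
\newcommand{\Pioff}{\Pi_{\rm off}}
\newcommand{\dhyb}{d_{\rm hyb}}
\newcommand{\eps}{\varepsilon}

\title{Ladder Preference Optimization: Near-Optimal Rates for Hybrid RLHF
at Every Regularization Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

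\begin{document}
\maketitle

\begin{abstract}
Hybrid RLHF learns a KL-regularized policy from an offline preference dataset
and $T$ online comparisons. The guarantee of Bose et al.\ for this problem
decays as $T^{-1/2}$ and is multiplied by $e^{2R}$, where $R$ is the reward
range. We propose Ladder Preference Optimization (LPO), which groups responses
of similar estimated reward and compares within groups and between adjacent
groups. For a general policy class $\Pi$ and regularization strength
$\beta\le1$, its leading error term is $\min\{\sqrt{\cE},\cE/\beta\}$ with
$\cE\approx(D+K)\log|\Pi|/T$. Here $D$ is the exploration complexity left by
the offline data, and $K=\|\pis/\piref\|_\infty^\beta\le e^R$. Thus the cost of
sigmoid saturation is added to the exploration complexity, and all other
dependence on $R$ is polynomial. For $\beta>1$ the saturation term becomes
$(K\log|\Pi|/T)^{1/\beta}$. Lower bounds match the leading term up to
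logarithmic factors, including the change of exponent at $\beta=1$. The same
algorithm also improves the bound of Bose et al.\ in their own complexity
measure. The results concern label complexity, not running time.
\end{abstract}

\section{Introduction}

Reinforcement Learning from Human Feedback (RLHF) tunes a reference model
$\piref$ on pairwise preferences, with a KL penalty of strength $\beta$. Fresh
labels are expensive, and stored labels may not cover the best responses. Bose
et al.~\cite{bose} combined the two sources in Hybrid Preference Optimization
(HPO). Their main theorem bounds the suboptimality after $T$ online labels by a
constant times
\begin{equation}\label{eq:hpo}
(V+R)\,e^{2R}\sqrt{\frac{(1+\gamma/T)\,\SEC_\gamma\,\log(|\Pi|T/\delta)\log T}{T}} .
\end{equation}
Here $R$ is the reward range, $V$ bounds $\beta|\log(\pi/\piref)|$, $\gamma$ is
the number of offline pairs used per update, and $\SEC_\gamma$ is a hybrid
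sequential extrapolation coefficient.

Two lines of work address the weaknesses of such bounds in the online setting.
The first uses the curvature of the KL penalty to obtain $1/T$ rates, but does
not address large reward ranges. The second removes the factor $e^{O(R)}$,
which arises because a comparison between very unequal responses carries little
information. Its guarantees either target the unregularized objective or decay
more slowly than $T^{-1/2}$. Li and Yan~\cite{liyan} conjectured that a slowdown
governed by $\beta$ is unavoidable.

We therefore ask: \textit{what does saturation really cost in KL-regularized
hybrid RLHF, and is that cost compatible with fast rates?} We determine the
cost, and show that the $1/T$ rate survives exactly when $\beta\le1$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccl}
\toprule
& Offline data & Objective & Rate in $T$ & Reward scale\\
\midrule
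Bose et al.~\cite{bose} & yes & regularized & $T^{-1/2}$ & factor $e^{2R}$\\
Greedy sampling~\cite{wu,wang} & no & regularized & $T^{-1}$ & $R=1$, factor $e^{O(1/\beta)}$\\
Chen et al.~\cite{chen} & no & unregularized & $T^{-1/2}$ & factor $R^4$\\
Li and Yan~\cite{liyan} (tabular) & no & regularized & $T^{-1/(\beta+2)}$ & polynomial$^\dagger$\\
This paper (general class) & yes & regularized & $T^{-\min\{1,1/\beta\}}$ & polynomial$^\dagger$\\
\bottomrule
\end{tabular}
\caption{Suboptimality of the returned policy, up to logarithms.
$^\dagger$Given a bound on the mismatch between $\piref$ and the reward.
Theorem~\ref{thm:lower} shows that such a bound is needed.}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item For $\beta\le1$, LPO finds an $\epsilon$-optimal policy using
\[
O\Big((D+K)L\min\Big\{\frac1{\epsilon^2},\frac1{\beta\epsilon}\Big\}
+\frac{R(D+K+R)L}{\epsilon}\Big)
\]
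online labels, where $L=\log(2|\Pi|/\delta)$ (Theorem~\ref{thm:main}). It does
not need to know $K$. If the rewards of the available responses have no large
gaps, the fast rate holds for all $\beta$ and $\piref$, with no dependence
on $K$.
\item In terms of the coefficient of~\cite{bose}, the same theorem replaces
$(V+R)e^{2R}$ by $V+e^{R/2}$. It uses all the offline data and has no factor
$1+\gamma/T$.
\item The dependence of the leading term on $D$, $K$, $\log|\Pi|$ and $T$ is
optimal up to logarithms (Theorem~\ref{thm:lower}). For linear classes, $D$ is
controlled by the number of directions that the offline data cover poorly
(Theorem~\ref{thm:linear}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim}
fixes the model. Section~\ref{sec:lpo} gives the algorithm and the main theorem.
Section~\ref{sec:opt} treats lower bounds and linear classes, and
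Section~\ref{sec:conc} lists what remains open. The appendices contain the
remaining proofs.

\section{Related Work}\label{sec:related}

\paragraph{Exploration and fast rates in RLHF.}
HPO builds on XPO~\cite{xpo}, which adds an optimism term to the DPO
loss~\cite{dpo}. Fast rates under KL regularization were established by Zhao et
al.~\cite{zhao1,zhao2}, and for greedy sampling with preference feedback
in~\cite{wu,wang}. Kim et al.~\cite{kim} use a G-optimal design for preference
learning with linear softmax policies.

\paragraph{Saturation.}
Avoiding worst-case sigmoid curvature is a central theme in logistic
bandits~\cite{faury}. Chen et al.~\cite{chen} repeatedly improve the comparison
policy. They state a sample complexity of $\widetilde O(dR^8L/\epsilon^2)$ for
linear rewards and the unregularized objective. Zhang et al.~\cite{sat} and Ben
Yahmed et al.~\cite{benyahmed} study saturation for regret minimization in
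dueling bandits with general reward classes. The closest work for fixed
$\beta>0$ is that of Li and Yan~\cite{liyan}. They prove regret
$T^{(\beta+1)/(\beta+2)}$ for multi-armed bandits, and exponential lower bounds
for particular algorithms. In ranking, it is known that estimation error can be
bounded through the gaps of the compared pairs rather than the full
range~\cite{btl}.

\paragraph{Theory of hybrid RL.}
Under reward feedback, \cite{wagenmaker,tan,huang} quantify how offline data
reduce online exploration. As in~\cite{tan,bose}, we assume no concentrability
of the offline data.

\paragraph{Borrowed techniques.}
Our weight update and its potential argument follow Feel-Good Thompson
sampling~\cite{fgts,fgduel}, with the bonus of XPO. Separating online estimation
from a one-round exploration inequality follows~\cite{dec}. Our design
coefficient is a nonlinear G-optimality criterion, related to the coverage
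criteria of~\cite{qin}. Its linear bound uses the determinant argument for
volumetric spanners~\cite{spanner}. The lower bounds use standard two-point and
hidden-arm arguments~\cite{auer}. The new ingredients are the ladder and its
analysis in Lemma~\ref{lem:ladder}.

\section{Preliminaries}\label{sec:prelim}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

\subsection{Reinforcement Learning from Human Feedback}
We work in the token-level MDP, where a trajectory is a prompt $x$ followed by a
response $y$. Prompts come from an unknown distribution $\rho$ on a countable
set. Responses lie in a finite set $\Y$, on which $\piref(\cdot|x)$ is positive.
The unknown reward satisfies $r(x,y)\in[0,R]$ for a known $R\ge1$. The objective
is
\[
J_\beta(\pi)=\E_{x\sim\rho,\,y\sim\pi(\cdot|x)}[r(x,y)-f_\pi(x,y)],
\qquad f_\pi=\beta\log(\pi/\piref).
\]
Its maximizer is $\pis\propto\piref\, e^{r/\beta}$, and substitution gives
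\begin{equation}\label{eq:subopt}
\Sub(\pi):=J_\beta(\pis)-J_\beta(\pi)
=\beta\,\E_x\KL\big(\pi(\cdot|x)\,\|\,\pis(\cdot|x)\big).
\end{equation}

\paragraph{Preference model.}
A query is a triple $z=(x,y,y')$. Put $\Delta_\pi(z)=f_\pi(x,y)-f_\pi(x,y')$ and
$\sigma(u)=1/(1+e^{-u})$. A subscript $\star$ stands for $\pis$, so
$\Delta_\star(z)=r(x,y)-r(x,y')$. The Bradley--Terry label $o\in\{\pm1\}$ has
probability $\sigma(o\Delta_\star(z))$. We write $g_\pi=\Delta_\pi-\Delta_\star$,
and measure the distance between two label distributions by
\[
\Hel^2(u,v)=\sum_{o=\pm1}\big(\sqrt{\sigma(ou)}-\sqrt{\sigma(ov)}\big)^2 .
\]

\subsection{Hybrid RLHF}
The learner receives $N\ge0$ arbitrary fixed queries $z_i^{\rm off}$ with
independent labels $o_i^{\rm off}$. Their DPO loss is
$\cL(\pi)=-\sum_i\log\sigma(o_i^{\rm off}\Delta_\pi(z_i^{\rm off}))$. In each of
$T\ge2$ rounds, the learner then sees $x_t\sim\rho$, submits any two responses,
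and observes a label. Finally it returns a policy. We fix $\delta\in(0,1)$ and
set
\[
L=\log(2|\Pi|/\delta),\qquad \eps=L/T,\qquad q=\min\{1,1/\beta\}.
\]

\section{Ladder Preference Optimization}\label{sec:lpo}

\subsection{Algorithm Description}
LPO maintains a distribution $\nu$ over the policies that fit the offline data.
At a prompt $x$, it builds a \emph{ladder} from $\nu$ as follows.
\begin{enumerate}
\item Let $m(y,y')$ be the midpoint of the interval of medians of
$\Delta_\pi(x,y,y')$ under $\pi\sim\nu$. Then $m(y,y')=-m(y',y)$.
\item Choose an inclusion-maximal set of responses, called \emph{anchors}, such
that $|m|>2$ for any two distinct ones. By maximality, every $y$ can be assigned
an anchor $a(y)$ with $|m(y,a(y))|\le2$.
\item Order the anchors $a_1,\dots,a_k$ so that $m(a_j,a_{j+1})>2$ for all
$j<k$. This is possible because every tournament has a directed Hamiltonian
path. The first $n=\min\{k-1,\lfloor R\rfloor+1\}$ pairs $w_j=(a_j,a_{j+1})$ are
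the \emph{links}.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Ladder Preference Optimization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\Pi$, offline data, $T$, $\delta$, optimism
parameter $\alpha\ge0$.
\STATE Let $\nu_1$ be uniform on
$\Pi_0=\{\pi\in\Pi:\cL(\pi)\le\min_\Pi\cL+2L\}$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$, build the ladder from $\nu_t$, and put
$\bar\pi_t(y|x)=\E_{\pi\sim\nu_t}\pi(y|x)$.
\STATE Let $\mu_t$ be the average of the two minimizers in
Definition~\ref{def:design} for $(\Pi_0,x_t,a)$.
\STATE Form $z_t$ by one of the following rules, each chosen with probability $1/3$:\\
\quad (Q1) two independent responses from $\bar\pi_t(\cdot|x_t)$;\\
\quad (Q2) the pair $(y,a(y))$ with $y\sim\mu_t$;\\
\quad (Q3) the link $w_j$, with probability proportional to $2^{-j}+1/n$
(any pair if $n=0$).
\STATE Observe $o_t$ and set
\[
\nu_{t+1}(\pi)\propto\nu_t(\pi)\sqrt{\sigma(o_t\Delta_\pi(z_t))}\,
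\exp\big(-\alpha\beta\,\E_{y\sim\bar\pi_t(\cdot|x_t)}\log\pi(y|x_t)\big).
\]
\ENDFOR
\STATE \textbf{Return} $\widehat\pi=\frac1T\sum_{t=1}^T\bar\pi_t$.
\end{algorithmic}
\end{algorithm}

Rule (Q2) explores the response space, but only through pairs that the median
regards as close. Rule (Q3) may face saturated comparisons, but there are only
$O(R)$ links. This division is why the costs of exploration and saturation add.
Rule (Q1) and the optimism term are needed only for part (ii) of
Theorem~\ref{thm:main}.

\subsection{Assumptions}
\begin{assumption}[Realizability]\label{ass}
The class $\Pi$ is finite and contains $\pis$.
\end{assumption}
Since $|\Delta_\star|\le R$, we discard in advance every policy that lacks full
support or has $|\Delta_\pi(z)|>R$ for some $z$. For two remaining policies and a
fixed prompt, $f_\pi-f_{\pi'}$ has oscillation at most $2R$. By normalization it
is neither everywhere positive nor everywhere negative. Hence
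\begin{equation}\label{eq:crude}
|f_\pi-f_{\pi'}|\le2R,\qquad
0\le\beta\,\KL\big(\pi(\cdot|x)\,\|\,\pi'(\cdot|x)\big)\le2R .
\end{equation}

\subsection{Model Complexity Measures}
The policies that the offline queries cannot distinguish from $\pis$ form the set
\[
\Pioff=\Big\{\pi\in\Pi:\ \sum_{i=1}^N
\Hel^2\big(\Delta_\pi(z_i^{\rm off}),\Delta_\star(z_i^{\rm off})\big)\le4L\Big\}.
\]

\begin{definition}[Design coefficients]\label{def:design}
For a prompt $x$ and a map $a:\Y\to\Y$, let
$\omega_{\pi,\pi'}(y)=\min\{1,(\Delta_\pi-\Delta_{\pi'})^2(x,y,a(y))\}$. For
$\Pi'\subseteq\Pi$, define
\[
D(\Pi')=\sup_{x,a}\min_{\mu}\max_{\pi,\pi'\in\Pi'}
\frac{\E_{y\sim\pi(\cdot|x)}\omega_{\pi,\pi'}(y)}{\E_{y\sim\mu}\omega_{\pi,\pi'}(y)+\eps},
\qquad
\bar D(\Pi')=\sup_{x,a}\min_{\mu}\max_{\pi,\pi'\in\Pi'}
\frac{\max_y\omega_{\pi,\pi'}(y)}{\E_{y\sim\mu}\omega_{\pi,\pi'}(y)+\eps},
\]
where $\mu$ ranges over distributions on $\Y$. Write $D=D(\Pioff)$ and
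$\bar D=\bar D(\Pioff)$.
\end{definition}

Both coefficients are monotone in the class, so more offline data can only
reduce them. Neither ratio involves the sigmoid. The following bounds are proved
in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
We have $D\le\bar D\le|\Y|$ and $D\le\sup_x\sum_y\max_{\pi\in\Pioff}\pi(y|x)$.
Suppose that for each $x$ the class $\{\Delta_\pi(x,\cdot,\cdot):\pi\in\Pioff\}$
has eluder dimension at most $d_E\ge1$ at scale $\sqrt\eps$. Then
$\bar D\lesssim d_E\log T$.
\end{proposition}

\begin{definition}[Saturation parameters]
Let $K=\sup_{x,y}(\pis(y|x)/\piref(y|x))^\beta=\sup e^{f_\star}$. Let $G$ be the
supremum over $x$ of the largest gap between consecutive values in
$\{r(x,y):y\in\Y\}$, taken as zero if there is only one value.
\end{definition}

Always $1\le K\le e^R$ and $G\le R$, but both can be far smaller. For example,
$\beta=0.01$ and a density ratio of $10^{100}$ give $K=10$.

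\begin{definition}[Hybrid SEC with the uniform sampler~\cite{bose}]
Let $V>0$ be the density-ratio bound in~\eqref{eq:hpo}. For
$\pi^1,\dots,\pi^T\in\Pi$ put $\tilde\pi^t=\frac1t\sum_{i\le t}\pi^i$. Let
$\E_{\pi\otimes\pi'}$ average over $x\sim\rho$, $y\sim\pi(\cdot|x)$ and
$y'\sim\pi'(\cdot|x)$. Define
\[
\SEC_\gamma=\sup_{\pi^1,\dots,\pi^T}\sum_{t=2}^T
\frac{(\E_{\pi^t\otimes\tilde\pi^{t-1}}g_{\pi^t})^2}
{V^2\vee\big(\sum_{i<t}\E_{\pi^i\otimes\tilde\pi^i}g_{\pi^t}^2
+\frac\gamma N\sum_{i\le N}g_{\pi^t}(z_i^{\rm off})^2\big)},
\]
omitting the offline term if $N=0$. Write $\SEC=\SEC_N$.\footnote{The offline
term has weight $\gamma$, as in the quantity $\mathcal I^{(t)}$ used in the
proof in~\cite{bose}. Their displayed definition has an additional factor $t-1$
on this term, which does not appear in their proof. We also omit their
nonnegative $t=1$ summand.}
\end{definition}

\subsection{Main Results}

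\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\beta>0$. Define
\[
\cE=\min\Big\{\frac{DL}T+\Big(\frac{KL}T\Big)^{q},\ \frac{(\bar D+R^2e^G)L}{T}\Big\},
\qquad
\alpha^\star=\min\Big\{\frac1{2R},\sqrt{\frac{L}{T(V^2+e^R)\,\SEC}}\Big\}.
\]
Run Algorithm~\ref{alg} with any $\alpha\in[0,\alpha^\star]$. With probability at
least $1-\delta$, the following hold.
\begin{enumerate}
\item[(i)] $\displaystyle
\Sub(\widehat\pi)\lesssim\min\Big\{\sqrt\cE,\frac{\cE}{\beta}\Big\}+R\,\cE+\frac{R^2L}T .$
\item[(ii)] If $\alpha=\alpha^\star$, then also
$\displaystyle
\Sub(\widehat\pi)\lesssim(V+e^{R/2})\sqrt{\frac{\SEC\cdot L}{T}}+\frac{RL}T .$
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (i) holds with $\alpha=0$, so it
requires no tuning and no knowledge of $K$ or $G$. Even in the worst case
$K=e^R$, the exponential is added to $D$.

Part (ii) can be compared directly with~\eqref{eq:hpo}, since
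$\SEC\le\SEC_\gamma$ for all $\gamma\le N$. Its term $RL/T$ is dominated
by~\eqref{eq:hpo} whenever $\SEC\ge L/T$. The proof in~\cite{bose} itself has an
additive term of order $V\sqrt{L/T}$, which is absorbed into~\eqref{eq:hpo}.

\begin{remark}
Offline data can also reduce the entropy factor. Take $\alpha=0$ and compute the
designs with $\eps=\log(2|\Pi_0|/\delta)/T$. The same proof gives (i) with
$\log(2|\Pi_0|/\delta)$ in place of $L$, and with the design coefficients of
$\Pi_0$ at this scale.
\end{remark}

\section{Optimality and the Linear Case}\label{sec:opt}

\subsection{Lower Bounds for Hybrid RLHF}

\begin{theorem}\label{thm:lower}
Fix $\beta>0$, integers $S\ge1$, $A\ge2$ and $N\ge0$, a number $K_0\ge A^\beta$,
and $T\ge S\max\{A,K_0\}$. There exist $\rho$, $\piref$, $N$ offline queries,
and a class $\Pi$, with $|\Y|\le A$ and $\log|\Pi|\le S\log A$, such that the
following holds. For every algorithm, some reward with $\pis\in\Pi$ and
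$K\le K_0$ satisfies
\[
\E\,\Sub(\widehat\pi)\gtrsim\frac1{\log A}\min\Big\{\sqrt{\cE_0},\frac{\cE_0}\beta\Big\},
\qquad \cE_0=\frac{AS}T+\Big(\frac{K_0S}T\Big)^q .
\]
One can take $R\lesssim1+\log K_0$ if $\beta\le1$, and $R\lesssim\log T$ if
$\beta>1$. If $A=2$ and $\beta\le1$, one can take $R=1+\log K_0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The condition $K_0\ge A^\beta$ is
natural: a learner who knows $K_0$ can discard policies with larger density
ratios, after which $D\le K_0^{1/\beta}$ by Proposition~\ref{prop}. The theorem
has three consequences.
\begin{enumerate}
\item Since $D\le A$, the leading term of Theorem~\ref{thm:main}(i), with the
first expression for $\cE$, is minimax optimal up to logarithms. It dominates
the other two terms when $\beta\le1/R$, $\cE\le1/R^2$ and $R\le D+K$. For any
$\cE\le1$, those terms cost at most a factor $O(R^2(1+\beta))$.
\item Taking $A=2$ and $K_0=e^{R-1}$ shows that, for the regularized objective,
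no algorithm has label complexity polynomial in $R$ uniformly over $\piref$.
\item Taking $S=1$, $A=2$ and $K_0=2^\beta$ gives a uniform reference policy.
Even then, no bound polynomial in $R$ can have an exponent of $T$ better
than $\min\{1,1/\beta\}$.
\end{enumerate}

\subsection{Upper Bounds for Linear Classes}
Suppose that $\Delta_\pi(z)=\langle\theta_\pi,\psi(z)\rangle$ for known
$\psi(z)\in\mathbb R^d$ with $\|\psi(z)\|_2\le1$. Let
$\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of the offline Fisher
information
\[
F=\sum_{i\le N}\sigma'(\Delta_\star(z_i^{\rm off}))\,
\psi(z_i^{\rm off})\psi(z_i^{\rm off})^\top .
\]
With $\lambda_{d+1}=\infty$, put
$\dhyb=\min\{k\ge1:\lambda_{k+1}\ge R^2T/k\}\le d$. Like the quantity of the
same name in~\cite{bose}, it counts poorly covered directions, although the
matrix and the threshold differ.

\begin{theorem}\label{thm:linear}
For a finite linear class, $D\le\bar D\lesssim\dhyb$. For an infinite linear
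class containing $\pis$, run LPO with $\alpha=0$ on a suitable finite net. Then
Theorem~\ref{thm:main}(i) holds with probability at least $1-2\delta$, with
$\dhyb$ in place of $D$ and $\bar D$, and $d\log(R(T+N)/\delta)$ in place of $L$.
\end{theorem}

\begin{proof}
Put $k=\dhyb$, and let $P$ project onto the top $d-k$ eigenvectors of $F$. We
have $|g_\pi|\le2R$ and $\sigma'(u)\le e^{-|u|}$. So (H1) of Lemma~\ref{lem:hel}
gives $\theta^\top F\theta\lesssim R^2L$ for every difference
$\theta=\theta_\pi-\theta_{\pi'}$ with $\pi,\pi'\in\Pioff$. Hence
$\|P\theta\|^2\lesssim k\eps$. Let $\Lambda=4P+\xi I$, with $\xi>0$ small enough
that $\theta^\top\Lambda\theta\lesssim k\eps$ for these finitely many $\theta$.

Fix $x$ and $a$. Among the vectors $\psi(x,y,a(y))$, choose
$\psi_1,\dots,\psi_{4k-1}$, with repetition allowed, to maximize
$\det(\Lambda+\sum_i\psi_i\psi_i^\top)$. Let $\psi_0$ be any of the candidate
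vectors. Let $\Psi$ have columns $\psi_0,\dots,\psi_{4k-1}$, and put
$M=\Lambda+\Psi\Psi^\top$ and $\ell_i=\psi_i^\top M^{-1}\psi_i$. Since
$\det(M-\psi_i\psi_i^\top)=(1-\ell_i)\det M$, maximality gives $\ell_0\le\ell_i$
for all $i$.

The matrix $\Psi^\top(M+4(I-P))^{-1}\Psi$ is at most $\Psi^\top\Psi/4$, so its
trace is at most $k$. Subtracting it from $\Psi^\top M^{-1}\Psi\preceq I$ leaves
a matrix of rank at most $k$ with eigenvalues at most $1$. Therefore
$\sum_i\ell_i\le2k$ and $\ell_0\le1/2$. Cauchy--Schwarz gives
$\langle\theta,\psi_0\rangle^2\le\frac12\theta^\top M\theta$, which rearranges to
\[
\langle\theta,\psi_0\rangle^2\le\sum_{i=1}^{4k-1}\langle\theta,\psi_i\rangle^2
+\theta^\top\Lambda\theta .
\]
The function $\min\{1,\cdot\}$ is subadditive on $[0,\infty)$. So the uniform
distribution on the chosen responses shows that $\bar D\lesssim k$.

For an infinite class, put $\zeta=\delta/(T+N)$. The functions $\Delta_\pi$ lie
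in a sup-norm ball of radius $R$ and dimension at most $d$. They therefore
contain a $\zeta$-net of size at most $(1+2R/\zeta)^d$. Let $\pi^\circ$ be a net
point within $\zeta$ of $\pis$. It is optimal for the reward
$f_{\pi^\circ}-\min_yf_{\pi^\circ}\in[0,R]$. Runs under the two rewards can be
coupled to agree with probability at least $1-\delta$. The change of reward
alters every suboptimality by at most $\zeta$, and alters $K$, $e^G$ and $F$ by
constant factors. The finite case now applies.
\end{proof}

For $\beta\le1$ this gives $\cE=\widetilde O(d(\dhyb+K)/T)$. The linear bound
stated in~\cite{bose} is $\widetilde O(Re^{2R}\sqrt{d\,\dhyb/T})$. Two further
comparisons follow.
\begin{enumerate}
\item Li and Yan~\cite{liyan} consider a single prompt and assume that
$r(y)-r(y')\ge\log\tau$ implies $\piref(y)\ge\piref(y')/\kappa$. Take $y$ of
largest reward and $y'$ of largest reference probability. Then either
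$\piref(y)\ge1/(\kappa|\Y|)$ or $K\le\tau e^{f_\star(y')}\le\tau|\Y|^\beta$. In
both cases $K^q\le|\Y|\max\{\kappa,\tau\}$. With $d=|\Y|$,
Theorem~\ref{thm:linear} improves the exponent $1/(\beta+2)$ implied by their
regret bound to the optimal $\min\{1,1/\beta\}$. For the returned policy, a rate
slower than $T^{-1/2}$ is thus necessary exactly when $\beta>2$.
\item For the unregularized objective and a finite linear reward class, take
$\piref$ uniform and $\beta=1/(T|\Y|)$. Then $K\le e$, and regularization changes
values by at most $1/T$. Hence $O(dL/\epsilon^2+R(d+R)L/\epsilon)$ labels
suffice, compared with $\widetilde O(dR^8L/\epsilon^2)$ in~\cite{chen}.
\end{enumerate}

\section{Conclusion and Future Work}\label{sec:conc}
In KL-regularized hybrid RLHF, saturation contributes an additive term
$(K\log|\Pi|/T)^{\min\{1,1/\beta\}}$ to the error scale, and this term cannot be
avoided. Several limitations remain. LPO keeps weights on $\Pi$ and optimizes
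over responses, so it lacks the simple implementation of HPO. It uses the known
transitions of the token-level MDP, whereas~\cite{bose} allows unknown
deterministic transitions. We bound the error of the returned policy, not the
cumulative regret of the queried responses. Finally, the lower bound is a worst
case over offline datasets, and a characterization for each dataset is open.

\begin{thebibliography}{99}\small
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{benyahmed} A. Ben Yahmed, M. Abeille, C. Calauz\`enes. On the complexity of preference-based bandits. arXiv:2609.39351.
\bibitem{spanner} A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. \emph{NeurIPS}, 2023.
\bibitem{bose} A. Bose, Z. Xiong, A. Saha, S. S. Du, M. Fazel. Hybrid preference optimization for alignment. arXiv:2412.10616.
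\bibitem{chen} M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. arXiv:2502.00666.
\bibitem{faury} L. Faury, M. Abeille, C. Calauz\`enes, O. Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.
\bibitem{dec} D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. 2021.
\bibitem{huang} R. Huang, D. Li, C. Shi, C. Shen, J. Yang. Augmenting online RL with offline data is all you need. arXiv:2505.13768.
\bibitem{kim} J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
\bibitem{liyan} G. Li, Y. Yan. Towards efficient online exploration for reinforcement learning with human feedback. arXiv:2509.22633.
\bibitem{btl} W. Li, S. Shrotriya, A. Rinaldo. $\ell_\infty$-bounds of the MLE in the BTL model under general comparison graphs. \emph{UAI}, 2022.
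\bibitem{fgduel} X. Li, H. Zhao, Q. Gu. Feel-Good Thompson sampling for contextual dueling bandits. \emph{ICML}, 2024.
\bibitem{qin} H. Qin, C. Zhang. Taming the monster every context. arXiv:2602.09456.
\bibitem{dpo} R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.
\bibitem{eluder} D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{tan} K. Tan, W. Fan, Y. Wei. Hybrid reinforcement learning breaks sample size barriers in linear MDPs. arXiv:2408.04526.
\bibitem{wagenmaker} A. Wagenmaker, A. Pacchiano. Leveraging offline data in online reinforcement learning. arXiv:2211.04974.
\bibitem{wang} Z. Wang, H. Hong, H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
\bibitem{wu} D. Wu, C. Shi, J. Yang, C. Shen. Greedy sampling is provably efficient for RLHF. 2025.
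\bibitem{xpo} T. Xie, D. Foster, A. Krishnamurthy, C. Rosset, A. Awadallah, A. Rakhlin. Exploratory preference optimization. arXiv:2405.21046.
\bibitem{sat} C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
\bibitem{fgts} T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM J. Math. Data Sci.}, 2022.
\bibitem{zhao1} H. Zhao, C. Ye, Q. Gu, T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. 2024.
\bibitem{zhao2} H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. 2025.
\end{thebibliography}

\appendix
\section{Upper Bound Proofs}\label{app:upper}
We first bound the total prediction error on the queried pairs. We then show
that the ladder converts this error into a bound on suboptimality.

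\subsection{Concentration Lemmas}

\begin{lemma}\label{lem:hel}
$\Hel$ is a metric, and it increases when the interval between its arguments is
enlarged. Moreover:
\begin{enumerate}
\item[(H1)] $\min\{1,(u-v)^2\}\lesssim e^{|u|}\Hel^2(u,v)$ for all $u,v$;
\item[(H2)] $|e^{-u/2}-e^{-v/2}|\lesssim\Hel(u,v)$ for $u,v\ge0$;
\item[(H3)] $(u-v)^2\lesssim e^R\Hel^2(u,v)$ for $|u|,|v|\le R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The unit vector $(\sqrt{\sigma(u)},\sqrt{\sigma(-u)})$ has angle
$\arctan e^{-u/2}\in(0,\pi/2)$. The derivative of this angle is
$-1/(4\cosh(u/2))$. Since $\Hel$ is the chord length, the first claims follow,
and $\Hel(u,v)\asymp|\int_u^ve^{-|s|/2}\,ds|$. This gives (H2) and (H3). For
(H1), restrict the integral to points within distance $1$ of $u$.
\end{proof}

\begin{lemma}\label{lem:off}
With probability at least $1-\delta/2$, we have $\pis\in\Pi_0\subseteq\Pioff$.
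\end{lemma}
\begin{proof}
Let $O(\pi)\ge0$ be the sum in the definition of $\Pioff$. For one label,
\begin{equation}\label{eq:affinity}
\E_o\sqrt{\sigma(o\Delta_\pi(z))/\sigma(o\Delta_\star(z))}
=1-\tfrac12\Hel^2(\Delta_\pi(z),\Delta_\star(z)).
\end{equation}
Thus $\E\exp\big(\frac12[O(\pi)-\cL(\pi)+\cL(\pis)]\big)\le1$. By Markov's
inequality and a union bound, with probability at least $1-\delta/2$ every
$\pi\in\Pi$ satisfies $O(\pi)\le\cL(\pi)-\cL(\pis)+2L$. Since $O\ge0$, this gives
$\pis\in\Pi_0$. For $\pi\in\Pi_0$ it gives $O(\pi)\le4L$.
\end{proof}

From now on, condition on offline data for which this event holds. Define
\[
b_t(\pi,x)=\beta\,\E_{\pi'\sim\nu_t}\KL\big(\pi'(\cdot|x)\,\|\,\pi(\cdot|x)\big)\in[0,2R].
\]
Up to a factor independent of $\pi$, the optimism factor in Algorithm~\ref{alg}
is $e^{\alpha b_t(\pi,x_t)}$. Let $p_t(\cdot|x)$ be the query distribution that
round $t$ would use at prompt $x$, and put
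\begin{align*}
I_t(x)&=\E_{z\sim p_t(\cdot|x)}\E_{\pi\sim\nu_t}\Hel^2(\Delta_\pi(z),\Delta_\star(z)),
& I_t&=\E_xI_t(x),\\
U_t&=\E_xb_t(\pis,x)=\E_{\pi\sim\nu_t}\Sub(\pi),
& B_t&=\E_x\E_{\pi\sim\nu_t}b_t(\pi,x).
\end{align*}

\begin{lemma}\label{lem:dec}
$B_t^2\lesssim(V^2+e^R)\,\SEC\,(I_t+\eps)$.
\end{lemma}
\begin{proof}
Draw $\pi^1,\dots,\pi^T$ independently from $\nu_t$. Write the $s$th summand in
the definition of $\SEC$ as $u_s^2/v_s$, where
$u_s=\E_{\pi^s\otimes\tilde\pi^{s-1}}g_{\pi^s}$. Put $h_\pi=f_\pi-f_\star$. By
independence and symmetry,
\[
\E u_s=\E_x\E_{\pi,\pi'\sim\nu_t}[\E_{y\sim\pi}h_\pi-\E_{y\sim\pi'}h_\pi]
=\E_x\E_{\pi,\pi'\sim\nu_t}\E_{y\sim\pi'}[h_{\pi'}-h_\pi]=B_t .
\]
Let $Q=\E_{\pi\sim\nu_t}\E_{\bar\pi_t\otimes\bar\pi_t}g_\pi^2$. By (Q1) and (H3),
$Q\lesssim e^RI_t$. For $j<i<s$, the mean of
$\E_{\pi^i\otimes\pi^j}g_{\pi^s}^2$ equals $Q$. For $j=i<s$ it is at most $Q$,
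because at each prompt $\E_{\pi^i}\mathrm{Var}_{y\sim\pi^i}(h)\le
\mathrm{Var}_{y\sim\bar\pi_t}(h)$ for every fixed $h$. The offline sum is
$O(e^RL)$ by (H3) and $\Pi_0\subseteq\Pioff$. Hence
$\E v_s\lesssim V^2+e^R(TI_t+L)$.

By Cauchy--Schwarz, $\sum_su_s\le(\SEC\sum_sv_s)^{1/2}$. Taking expectations and
using Jensen's inequality gives $(T-1)B_t^2\lesssim\SEC\,(V^2+e^R(TI_t+L))$. The
claim follows because $T\ge2$ and $L\ge\log2$.
\end{proof}

\begin{lemma}\label{lem:on}
If $0\le\alpha\le\alpha^\star$, then with probability at least $1-\delta/2$,
$\sum_{t\le T}(I_t+\alpha U_t)\lesssim L$.
\end{lemma}
\begin{proof}
The distribution $\nu_t$ is proportional to the summands of
\[
Z_t=\sum_{\pi\in\Pi_0}\prod_{s<t}
\sqrt{\frac{\sigma(o_s\Delta_\pi(z_s))}{\sigma(o_s\Delta_\star(z_s))}}\;
e^{\alpha b_s(\pi,x_s)-\alpha b_s(\pis,x_s)} .
\]
We have $Z_1=|\Pi_0|$, and the summand of $\pis$ gives $Z_{T+1}\ge1$. Let
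$\zeta_t$ be the conditional mean of $Z_{t+1}/Z_t$ given the earlier rounds. Then
$Z_{T+1}/(Z_1\prod_t\zeta_t)$ has mean one. By Markov's inequality, with
probability at least $1-\delta/2$,
\[
\sum_t(1-\zeta_t)\le-\sum_t\log\zeta_t\le\log(2|\Pi_0|/\delta)\le L .
\]
For $u,v,w\in[0,1]$ we have
$(1-u)e^{-v}e^w\le(1-u)(1-v/2)(1+2w)\le1-u/2-v/2+2w$. Since
$\alpha b_t\in[0,1]$, identity~\eqref{eq:affinity} gives
\[
1-\zeta_t\ge I_t/4+\alpha U_t/2-2\alpha B_t .
\]
By Lemma~\ref{lem:dec} and $\alpha\le\alpha^\star$, we have
$\alpha B_t\lesssim\sqrt{\eps(I_t+\eps)}$. So $2\alpha B_t\le I_t/8+O(\eps)$.
Summing over $t$ completes the proof.
\end{proof}

\subsection{The Ladder Inequality}
Let $\Phi(u)=\min\{\sqrt u,u/\beta\}+Ru$. This function is increasing and
concave, with $\Phi(0)=0$. In particular, $\Phi(Cu)\le C\Phi(u)$ for $C\ge1$.

\begin{lemma}\label{lem:ladder}
For every round $t$ and prompt $x$, with $I=I_t(x)$,
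\[
b_t(\pis,x)\lesssim
\Phi\Big(\min\big\{D(I+\eps)+(KI)^q,\ \bar D(I+\eps)+R^2e^GI\big\}\Big)+R^2I .
\]
\end{lemma}

\begin{proof}
We suppress $t$ and $x$. Put $z_y=(y,a(y))$ and
$\iota(z)=\E_{\pi\sim\nu}\Hel^2(\Delta_\pi(z),\Delta_\star(z))$. Rules (Q2) and
(Q3) give
\begin{equation}\label{eq:budget}
\E_{y\sim\mu}\iota(z_y)\le3I,\qquad
\sum_{j\le n}2^{-j}\iota(w_j)\le6I,\qquad
\sum_{j\le n}\iota(w_j)\le6nI\le12RI .
\end{equation}
We use one property of the median: for any fixed real $u$, with
$\nu$-probability at least $1/2$, the value $m(z)$ lies between $u$ and
$\Delta_\pi(z)$. Taking $u=\Delta_\star(z)$ and then applying the triangle
inequality gives
\begin{equation}\label{eq:median}
\Hel^2(\Delta_\star(z),m(z))\le2\iota(z),\qquad
\E_{\pi\sim\nu}\Hel^2(\Delta_\pi(z),m(z))\le6\iota(z).
\end{equation}

\paragraph{Step 1: Responses and their anchors.}
Let $e_\pi(y)=\min\{1,(\Delta_\pi(z_y)-m(z_y))^2\}$ and
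$\nu^+=\frac12(\nu+\delta_{\pis})$. Since $|m(z_y)|\le2$, (H1),
\eqref{eq:median} and \eqref{eq:budget} give
$\E_{\pi\sim\nu^+}\E_{y\sim\mu}e_\pi\lesssim I$. The triangle inequality and the
median property give, pointwise in $y$,
\begin{equation}\label{eq:three}
\omega_{\pi,\pi'}\le2e_\pi+2e_{\pi'},\qquad
e_{\pi'}\le2e_\pi+2\omega_{\pi,\pi'},\qquad
e_\pi\le2\,\E_{\pi'\sim\nu}\omega_{\pi,\pi'} .
\end{equation}
By the first inequality,
$\E_{\pi,\pi'\sim\nu^+}\E_{y\sim\mu}\omega_{\pi,\pi'}\lesssim I$. The choice of
$\mu$ and the inclusions $\pis\in\Pi_0\subseteq\Pioff$ now give
\[
\E_{\pi,\pi'\sim\nu^+}\E_{y\sim\pi}\omega_{\pi,\pi'}\lesssim D(I+\eps),\qquad
\E_{\pi,\pi'\sim\nu^+}\max_y\omega_{\pi,\pi'}\lesssim\bar D(I+\eps).
\]
Define $X_\pi=\sum_y(\pi(y)+\pis(y))(e_\pi(y)+e_\star(y))$. The second inequality
in~\eqref{eq:three} shows that
$X_\pi\le\E_{y\sim\pi}[3e_\pi+2\omega_{\pi,\star}]
+\E_{y\sim\pis}[3e_\star+2\omega_{\star,\pi}]$. The third then yields
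\begin{equation}\label{eq:within}
\E_{\pi\sim\nu}X_\pi\lesssim D(I+\eps),\qquad
\max_ye_\star(y)\lesssim\bar D(I+\eps).
\end{equation}

\paragraph{Step 2: The links.}
Call $\pi$ \emph{ordered} if $\Delta_\pi(w_j)\ge1$ and $\Delta_\star(w_j)\ge1$
for all $j\le n$. Let $\mathbf 1_\pi$ be the indicator of this property. Since
$m(w_j)>2$, any value below $1$ has $\Hel$-distance at least $\Hel(1,2)$ from
$m(w_j)$. By \eqref{eq:median} and \eqref{eq:budget},
\begin{equation}\label{eq:unordered}
\nu(\pi\text{ is not ordered})\lesssim RI .
\end{equation}
If $\pi$ is ordered, then $n\le\Delta_\pi(a_1,a_{n+1})\le R$. Hence $n=k-1$, and
the links connect all the anchors. For such $\pi$, put
\[
P_j=e^{-\Delta_\star(a_1,a_j)/2},\qquad Q_j=e^{-\Delta_\pi(a_1,a_j)/2},\qquad
\eta_\pi=\max_j|P_j-Q_j|,
\]
and $\Hel_i=\Hel(\Delta_\pi(w_i),\Delta_\star(w_i))$. Both $P_j$ and $Q_j$ are
products of $j-1$ factors, each at most $e^{-1/2}$. Replacing one factor at a
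time and using (H2) gives
\[
|P_j-Q_j|\lesssim e^{-(j-2)/2}\sum_{i<j}\Hel_i\lesssim\sum_{i\le n}e^{-i/2}\Hel_i .
\]
Since $\sum_i(2/e)^i<\infty$, Cauchy--Schwarz gives
$\eta_\pi^2\lesssim\sum_i2^{-i}\Hel_i^2$. By~\eqref{eq:budget},
\begin{equation}\label{eq:eta}
\E_{\pi\sim\nu}[\mathbf 1_\pi\eta_\pi^2]\lesssim I .
\end{equation}

\paragraph{Step 3: A bound through $K$.}
For ordered $\pi$, define
\[
h=f_\pi-f_\star,\qquad c=h(a_1),\qquad \bar h=\min\{1,|h-c|\},\qquad
W_\pi=\sum_y(\pi(y)+\pis(y))\,\bar h(y)^2 .
\]
If $a(y)=a_j$, then $h(y)-c=g_\pi(z_y)+(h(a_j)-c)$. Hence
\begin{equation}\label{eq:split}
\bar h(y)^2\lesssim e_\pi(y)+e_\star(y)+\min\{1,(h(a_j)-c)^2\}.
\end{equation}
We have $h(a_j)-c=2\log(Q_j/P_j)$, and $\min\{1,s\}\lesssim1-e^{-s}$ for $s\ge0$.
So the last term in~\eqref{eq:split} is $O(\eta_\pi^2/\max\{P_j^2,Q_j^2\})$.

Suppose that $e_\pi(y)<1$ and $e_\star(y)<1$. Then $|\Delta_\pi(z_y)|\le3$ and
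$|\Delta_\star(z_y)|\le3$. Since $e^{f_\star(a_1)}\le K$,
\[
P_j^2=e^{f_\star(a_j)-f_\star(a_1)}\ge e^{f_\star(y)-3}/K,\qquad
Q_j^2=e^{f_\pi(a_j)-c-f_\star(a_1)}\ge e^{f_\pi(y)-c-3}/K .
\]
Using $\min\{1,s\}\le s^q$, we obtain
\[
\bar h(y)^2\lesssim e_\pi(y)+e_\star(y)
+(K\eta_\pi^2)^q\min\{e^{-qf_\star(y)},\,e^{qc}e^{-qf_\pi(y)}\}.
\]
This also holds if $e_\pi(y)=1$ or $e_\star(y)=1$, because $\bar h\le1$.

The implicit rewards are normalized. Since $q\beta\le1$, Jensen's inequality
gives
$\E_{y\sim\pi'}e^{-qf_{\pi'}}=\E_{y\sim\pi'}(\piref/\pi')^{q\beta}\le1$ for every
$\pi'\in\Pi$. Therefore
\[
\E_{y\sim\pis}\bar h^2\lesssim X_\pi+(K\eta_\pi^2)^q,\qquad
\E_{y\sim\pi}\bar h^2\lesssim X_\pi+e^{qc}(K\eta_\pi^2)^q .
\]
If $\E_{y\sim\pis}\bar h^2\ge1/2$, then $W_\pi\le2\le4\,\E_{y\sim\pis}\bar h^2$.
Otherwise $\pis(h>c-1)\ge1/2$, and so
$1=\E_{y\sim\pis}e^{h/\beta}\ge\frac12e^{(c-1)/\beta}$. This gives
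$c\le1+\beta\log2$, and hence $qc\le1+\log2$. In both cases
$W_\pi\lesssim X_\pi+(K\eta_\pi^2)^q$. By \eqref{eq:within}, \eqref{eq:eta} and
Jensen's inequality,
\begin{equation}\label{eq:WK}
\E_{\pi\sim\nu}[\mathbf 1_\pi W_\pi]\lesssim D(I+\eps)+(KI)^q .
\end{equation}

\paragraph{Step 4: A bound through $G$.}
We claim that also
\begin{equation}\label{eq:WG}
\E_{\pi\sim\nu}[\mathbf 1_\pi W_\pi]\lesssim\bar D(I+\eps)+R^2e^GI .
\end{equation}
If $\max_ye_\star(y)=1$, this follows from \eqref{eq:within} and $W_\pi\le2$.
Otherwise every response has true reward within $3$ of that of its anchor. Let
$\pi$ be ordered, so that the true rewards of the anchors are decreasing. No
response then has reward strictly between $r(a_{j+1})+3$ and $r(a_j)-3$. Hence
$1\le\Delta_\star(w_j)\le G+6$. Since $h(a_j)-c=-\sum_{i<j}g_\pi(w_i)$, (H1) and
Cauchy--Schwarz bound the last term in~\eqref{eq:split} by
$O(ne^G\sum_i\Hel_i^2)$. Now \eqref{eq:budget}, \eqref{eq:within} and
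$D\le\bar D$ give~\eqref{eq:WG}.

\paragraph{Step 5: From $W_\pi$ to suboptimality.}
For ordered $\pi$, let
\[
\mathcal J=\beta\KL(\pi\|\pis)+\beta\KL(\pis\|\pi)=\sum_y(\pi-\pis)(h-c),
\qquad \chi=\sum_y\frac{(\pi-\pis)^2}{\pi+\pis}.
\]
For $u,v>0$ we have $(u-v)\log(u/v)\ge2(u-v)^2/(u+v)$. Hence
$\chi\le\min\{2,\mathcal J/(2\beta)\}$. The oscillation of $h$ is at most $2R$,
so $|h-c|\le\bar h+2R\bar h^2$. By Cauchy--Schwarz,
\[
\mathcal J\le\sqrt{\chi W_\pi}+2RW_\pi .
\]
The square root is at most $\sqrt{2W_\pi}$, and also at most
$\mathcal J/2+W_\pi/(4\beta)$. Thus
$\beta\KL(\pi\|\pis)\le\mathcal J\lesssim\Phi(W_\pi)$. For policies that are not
ordered, use \eqref{eq:crude} and \eqref{eq:unordered}. By Jensen's inequality,
\[
\E_{\pi\sim\nu}\,\beta\KL(\pi\|\pis)
\lesssim\Phi\big(\E_{\pi\sim\nu}[\mathbf 1_\pi W_\pi]\big)+R^2I .
\]
Inserting \eqref{eq:WK} and \eqref{eq:WG} proves the lemma.
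\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:off} and~\ref{lem:on} hold together with probability at least
$1-\delta$. By \eqref{eq:subopt} and convexity of KL,
$\Sub(\widehat\pi)\le\frac1T\sum_tU_t$.

The right side of Lemma~\ref{lem:ladder} is concave and nondecreasing in $I$.
Average it over $x\sim\rho$ and over $t$, and use $\frac1T\sum_tI_t\lesssim\eps$.
This gives $\frac1T\sum_tU_t\lesssim\Phi(\cE)+R^2\eps$, which is (i).

If $\alpha=\alpha^\star$, Lemma~\ref{lem:on} also gives
\[
\frac1T\sum_tU_t\lesssim\frac{\eps}{\alpha^\star}
\le2R\eps+\sqrt{(V^2+e^R)\,\SEC\,\eps},
\]
which is (ii). \qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}
The inequality $D\le\bar D$ is immediate. A uniform $\mu$ gives $\bar D\le|\Y|$.
Taking $\mu(y)\propto\max_{\pi\in\Pioff}\pi(y|x)$ gives the second bound on $D$.

We recall the definition from~\cite{eluder}. A point $z$ is $s$-dependent on
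$z_1,\dots,z_i$ if every difference $g$ of two functions in the class with
$\sum_{j\le i}g(z_j)^2\le s^2$ satisfies $|g(z)|\le s$. The eluder dimension at
scale $\sqrt\eps$ is the greatest length of a sequence in which, for some
$s\ge\sqrt\eps$, no point is $s$-dependent on its predecessors.

Fix $x$ and $a$. Consider the scales $s=2^j\sqrt\eps$, $j\ge0$, up to the first
that is at least $1$. For each scale, choose such a sequence among the pairs
$(y,a(y))$ that cannot be extended. Every pair $(y,a(y))$ is then $s$-dependent
on it. Let $Y$ consist of all the chosen responses $y$ and one arbitrary
response, so that $1\le|Y|\lesssim d_E\log T$.

For $\pi,\pi'\in\Pioff$, put $\Sigma=\sum_{y\in Y}\omega_{\pi,\pi'}(y)$. If
$\Sigma\ge1$, then $\max_y\omega_{\pi,\pi'}\le\Sigma$. Otherwise no term of
$\Sigma$ is clipped, and the smallest scale with $s^2\ge\Sigma$ gives
$\max_y\omega_{\pi,\pi'}\le s^2\le4\Sigma+\eps$. The uniform distribution on $Y$
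therefore has ratio at most $4|Y|$. \qed

\section{Lower Bound Proofs}\label{app:lower}
We use two families of instances. In each, $\Pi$ is the set of optimal policies
of the family. All offline queries are placed at an extra prompt with zero
reward, so they carry no information. We use Pinsker's inequality, and the chain
rule that the KL divergence between two transcripts is the expected sum of the
divergences of their labels.

\subsection{The Exploration Term}
Let $A\ge4$, $\Y=\{1,\dots,A\}$, and let $\piref$ be uniform. Then
$K\le A^\beta\le K_0$. Set
\[
u=\max\{\sqrt{AS/T},\,4\beta\log A\},\qquad w=\frac{AS}{4Tu^2}\le\frac14 .
\]
Give each of $S$ prompts probability $w/S$, and give the remaining mass to the
extra prompt. Let $r(x,y)=u\,\mathbf 1\{y=j_x\}$, with the $j_x$ independent and
uniform. The reward range is $u\lesssim1+\log K_0$.

Fix $x$ and the indices at the other prompts. Let $\mathbb P_j$ be the law of the
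transcript when $j_x=j$, and let $\mathbb P_0$ be its law when $r(x,\cdot)=0$. A
query at $x$ involving $j$ contributes at most $\log\cosh(u/2)\le u^2/8$ to
$\KL(\mathbb P_0\|\mathbb P_j)$, and other queries contribute nothing. The
expected number of queries at $x$ is $Tw/S$, and each involves at most two
responses. Hence
\[
\frac1A\sum_j\KL(\mathbb P_0\|\mathbb P_j)\le\frac{Twu^2}{4AS}=\frac1{16},
\qquad
\frac1A\sum_j\E_j\widehat\pi(j|x)\le\frac1A+\sqrt{\frac1{32}}\le\frac12 .
\]
The optimal regularized value at $x$ is at least $u-\beta\log A\ge3u/4$. The
value of $\widehat\pi$ at $x$ is at most $u\,\widehat\pi(j_x|x)$. Summing over
prompts, the Bayes risk is at least
\begin{equation}\label{eq:lb1}
\frac{wu}4\gtrsim\min\Big\{\sqrt{\frac{AS}T},\ \frac{AS}{\beta T\log A}\Big\}.
\end{equation}

\subsection{The Saturation Term}
Take $S$ equally likely prompts, $\Y=\{0,1\}$, and
$\piref(1|x)=K_0^{-1/\beta}\le1/2$. Then $K\le K_0$ for every reward. Put
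$b=\beta\log(K_0^{1/\beta}-1)$, so that
$0\le\log K_0-\beta\log2\le b\le\log K_0$. At each prompt, let the gap
$r(x,1)-r(x,0)$ be $u$ or $u+v$, independently and with equal probability. We
choose $u$ and $v>0$ below. A gap $s$ gives $\pis(1|x)=\sigma((s-b)/\beta)$.

We have $0\le\sigma(u+v)-\sigma(u)\le\sigma(-u)\min\{1,v\}$. Bounding KL by
$\chi^2$ gives
\[
\KL\big(\mathrm{Ber}(\sigma(u+v))\,\|\,\mathrm{Ber}(\sigma(u))\big)
\le\frac{(\sigma(u+v)-\sigma(u))^2}{\sigma(u)\sigma(-u)}\le e^{-u}\min\{1,v^2\}.
\]
Our choices will satisfy $(T/S)e^{-u}\min\{1,v^2\}\le1/2$. Changing the gap at
one prompt then changes the transcript law by at most $1/2$ in total variation.

Let $p_0,p_1$ be the two optimal distributions at that prompt. By Jensen's
inequality, every distribution $p$ satisfies
\[
\beta\KL(p\|p_0)+\beta\KL(p\|p_1)\ge\Gamma:=-2\beta\log\sum_y\sqrt{p_0(y)p_1(y)} .
\]
Integrate this against the common part of the two transcript laws, and average
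over prompts. The Bayes risk is then at least $\Gamma/4$.

\paragraph{The case $\beta\le1$.}
Take $v=\frac14\sqrt{K_0S/T}\le\frac14$ and $u=b-v/2$. Then $e^{-u}\le3/K_0$, so
the required condition holds. The gaps are at most $1+\log K_0$ in absolute
value. The two optimal log-odds are $\pm v/(2\beta)$, and therefore
\begin{equation}\label{eq:lb2}
\Gamma=2\beta\log\cosh\frac v{4\beta}
\gtrsim\min\Big\{\sqrt{\frac{K_0S}T},\ \frac{K_0S}{\beta T}\Big\}.
\end{equation}

\paragraph{The case $\beta>1$.}
Take $u=\log(2T/S)$ and $v=\beta$, so the required condition holds. The gaps are
$O(\log T)$, because $2^\beta\le K_0\le T$. The optimal log-odds are $s$ and
$s+1$, where $s=(u-b)/\beta\ge0$. By (H1),
\begin{equation}\label{eq:lb3}
\Gamma=-2\beta\log\big(1-\tfrac12\Hel^2(s,s+1)\big)\ge\beta\Hel^2(s,s+1)
\gtrsim\beta e^{-s}\ge\frac\beta4\Big(\frac{K_0S}T\Big)^{1/\beta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
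The function $\varphi(s)=\min\{\sqrt s,s/\beta\}$ is increasing and subadditive.
For $A\ge4$, the first family has Bayes risk $\gtrsim\varphi(AS/T)/\log A$
by~\eqref{eq:lb1}. The second has Bayes risk $\gtrsim\varphi((K_0S/T)^q)$ by
\eqref{eq:lb2} and \eqref{eq:lb3}. The family with the larger bound therefore has
Bayes risk $\gtrsim\varphi(\cE_0)/\log A$. For $A<4$ we have
$AS/T\le3(K_0S/T)^q$, so the second family alone suffices. In either case, some
member of the family has risk at least the Bayes risk. \qed

\end{document}
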